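# Extensive Memory in Noisy Recurrent Networks Using Nested Parity Checks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A recurrent network holds its recent inputs in its activity, and noise limits how many of them can be read back. For $N$ saturating neurons at a fixed noise level, networks that stay in the linear regime retain order $\sqrt N$ inputs, and the best previous nonlinear construction retains order $N/\log N$. We prove that the optimal order is $N$. Specifically, the number of past inputs that fixed linear readouts can reconstruct with relative squared error $\varepsilon$ is $\Theta(\varepsilon N)$ whenever the noise-averaged gain exceeds one. This condition is necessary: the lifetime is $O(\sqrt N)$ at gain one and $\Theta(\log N)$ below it. We also show that layered networks cannot improve on $N/\log N$.

## 1 Introduction

A recurrent network with $N$ noisy neurons processes a scalar sequence by the recursion
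$$
X_t=\phi(U_t+\sigma\xi_t),\qquad\text{where } U_t\triangleq WX_{t-1}+vZ_t+b. \tag{1}
$$
Here $X_t\in[-1,1]^N$ is the activity; $U_t$ is the vector of currents; $\phi$ is a sigmoid applied to each coordinate; $\sigma>0$ is the noise level; and the $\xi_t$ are independent standard Gaussian vectors. The inputs $Z_t\in[-1,1]$ are i.i.d. with variance $\nu^2>0$ and independent of the noise. The total weight entering each neuron is at most a constant $g$. The quantities $\phi,\sigma,g$ do not change with $N$.

Since the currents are bounded and the noise is Gaussian, Doeblin's condition gives a unique stationary regime. In this regime, the *memory function* (Jaeger, 2002) is
$$
m(k)\triangleq 1-\frac1{\nu^2}\min_{w\in\mathbb R^N,\,w_0\in\mathbb R}\mathbb E\big[(Z_{t-k}-\langle w,X_t\rangle-w_0)^2\big].
$$
For $\varepsilon\in(0,1/2]$, the *memory lifetime* and the *memory capacity* are
$$
L_\varepsilon\triangleq\min\{k\ge0:m(k)<1-\varepsilon\},\qquad \mathsf{MC}\triangleq\sum_{k\ge0}m(k).
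$$
We write $L^*_\varepsilon(N)$ and $\mathsf{MC}^*(N)$ for their suprema over networks with at most $N$ neurons. Our aim is to decide whether memory can be *extensive*, that is, proportional to $N$.

Without noise, a shift register is extensive. With noise, Ganguli et al. (2008) showed that a network kept within the linear range of its neurons has lifetime at most of order $\sqrt N$. Toyoizumi (2012) used saturation to remove noise and reached the "nearly extensive" order $N/\log N$. To our knowledge, it has remained open whether the logarithm can be removed. There is a natural reason to doubt it: a bit that must survive $L$ noisy steps on its own needs about $\log L$ neurons at each step.

We show that it can be removed, and we determine exactly when (Theorem 11). The answer depends on the *gain*
$$
\gamma\triangleq gF'(0),\qquad\text{where } F(u)\triangleq\mathbb E[\phi(u+\sigma\xi)],\quad \xi\sim N(0,1).
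$$
If $\gamma>1$, then $L^*_\varepsilon(N)=\Theta(\varepsilon N)$. If $\gamma=1$, the lifetime is $O(\sqrt N)$, and if $\gamma<1$, it is $\Theta(\log N)$. The condition $\gamma>1$ says that a large self-coupled population is bistable. Thus any neurons that can hold one bit in this way can also hold a linear number of past inputs. We give two applications (Section 5): arbitrary binary sequences of linear length can be recalled exactly, and layered networks are worse than general ones by at least a logarithmic factor.

The proof treats the network as a cascade of additive noise channels and codes across different inputs. We first build majority gates from small populations (Section 3). We then send the input stream down a delay line of constant width, after replacing a small fraction of its symbols by parity checks (Section 4). Repair stations of increasing size are placed at increasing distances, so their cost per unit of delay is summable. Most symbols travel unaltered, which gives every lag a fixed readout. The encoder, the stations and their clock are all made of the same noisy neurons.

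### 1.1 Related Works

Jaeger (2002) proved $\mathsf{MC}\le N$. White et al. (2004) analyzed noisy linear networks with orthogonal weights. Ganguli et al. (2008) introduced the Fisher memory curve and identified the $\sqrt N$ limit imposed by a finite dynamic range. Their analysis has since informed the design of trainable architectures (Kerg et al., 2019; Orhan and Pitkow, 2020). Wallace et al. (2013) found short lifetimes in randomly connected nonlinear networks. The closest work is Toyoizumi (2012), whose construction is a layered chain in which each layer holds one input. Proposition 13 shows that no such chain can beat his order. In contrast, our network combines inputs from different times, and our converse covers every connectivity.

Several of our ingredients come from reliable computation. Replacing a wire by a population is the multiplexing idea of von Neumann (1956). Taylor (1968) and Kuznetsov (1973) stored a static codeword in faulty hardware with constant redundancy, and Chaudhuri and Fiete (2019) built neural networks with exponentially many robust fixed points. Hadjicostis and Verghese (2005) obtained constant redundancy for many parallel copies of a linear machine. These results do not give a large memory function, which requires the input of age $k$ from a single stream to be available to the same linear readout at every time.

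Our code is an iterated product code in the sense of Elias (1954). Correcting rarer errors at larger scales goes back to Gács (1986). Ling and Scarlett (2022) placed decoders at increasing distances along a line of relays, and Yamasaki and Koashi (2024) obtained constant overhead by concatenating codes whose rates tend to one. We use both ideas. In the relay setting, however, computation is noiseless and a common clock is free. Here both count toward $N$, and they must tolerate analog values that represent no bit. The latter issue is known in circuit design as metastability (Friedrichs et al., 2018).

## 2 Preliminaries

### 2.1 Notations

The letters $c,C$ denote positive constants that depend only on $(\phi,\sigma,g,\nu)$ and may change between occurrences. Asymptotic notation refers to growing network size with the accuracy parameters fixed. We write $f^r$ for the $r$-th iterate of $f$ and $\bar\Phi$ for the standard Gaussian tail. The quantity $\mathrm T(X;Y)$ is the total variation distance between $P_{X,Y}$ and $P_X\otimes P_Y$.

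### 2.2 The Mean Response of a Neuron

Two assumptions hold throughout.

**Assumption 1 (Sigmoidal Activation).** The function $\phi:\mathbb R\to[-1,1]$ is odd, nondecreasing, concave on $[0,\infty)$ and not identically zero.

**Assumption 2 (Bounded Total Weight).** Every neuron $i$ satisfies $|v_i|+\sum_j|W_{ij}|\le g$.

Assumption 1 covers $\tanh$, the clipped identity and the sign function. Some bound like Assumption 2 is needed, because weights that grow with $N$ could simply overpower the noise. We put $f(a)\triangleq F(ga)$, so that $\gamma=f'(0)$.

**Lemma 1.** *The function $F$ is odd and smooth with bounded derivatives. It satisfies $|F|<1$, $F'>0$, $F''<0$ on $(0,\infty)$, $F'''(0)<0$, and*
$$
|F(u)-F(u')|\le2F(|u-u'|/2). \tag{2}
$$
*If $\gamma>1$, then $f$ has a unique positive fixed point $\alpha<1$. Moreover, $f'(\alpha)<1$ and $f^r\to\alpha$ uniformly on $[\alpha/2,1]$.*

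*Proof.* See Appendix A. ∎

### 2.3 Contraction in Gaussian Channels

For layered networks we use a strong data processing inequality, which follows from Dobrushin's coefficient (Dobrushin, 1956; Polyanskiy and Wu, 2016).

**Lemma 2** (Wang et al., 2022, Section 3 and Table 1). *Let $U$ take values in a compact set of Euclidean diameter at most $A$, and let $\xi$ be a standard Gaussian vector independent of $(Z,U)$. Then*
$$
\mathrm T(Z;U+\sigma\xi)\le\Big(1-2\bar\Phi\Big(\frac A{2\sigma}\Big)\Big)\,\mathrm T(Z;U).
$$

## 3 Properties of Noisy Populations

This section turns analog neurons into logic gates whose faults are independent.

A *bundle* is a set of neurons that receive the same current. Its *value* is their average activity. A bundle is *driven by* $a$ if its current is $ga$. We only use drives that are affine in the present input and in bundle values from the previous step, with linear coefficients of absolute sum at most one. Assumption 2 then holds automatically.

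**Lemma 3.** *A bundle of size $n$ driven by $a$ takes the value $f(a)+e$, where, given the past, $e$ has mean zero and variance at most $1/n$. For each $\zeta>0$, there is an event of probability at most $2e^{-n\zeta^2/2}$, determined by the bundle's own noise at that step, outside which $|e|\le\zeta$ for every $a$.*

*Proof.* See Appendix B.1. ∎

For the rest of this section, let $\gamma>1$. Fix $\eta\in(0,\alpha/4]$ such that $\lambda\triangleq f'(\alpha-\eta)<1$. A value $a$ *encodes* the bit $z\in\{\pm1\}$ if $|a-\alpha z|\le\eta$. A *chain* is a sequence of bundles, each driven by the value of its predecessor.

**Lemma 4 (Amplifier).** *For each threshold $\theta\in(0,\alpha/12]$ there is a depth $r(\theta)\le C\log(1/\theta)$ with the following property. For every $p\in(0,1/2]$, there is a chain of this depth with at most $C\theta^{-C}\log(1/p)$ neurons. Each pass through it has a fault event of probability at most $p$, determined by the noise of that pass. Outside this event, for every initial drive $a\in[-1,1]$:*

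- *the final value has magnitude at most $\alpha+\eta$;*
- *the final value encodes $z$ if $za\ge\theta$.*

*Proof.* See Appendix B.2. ∎

**Lemma 5 (Majority Gate).** *There is a constant delay $d$ such that, for every $p\in(0,1/2]$, some network of at most $C\log(1/p)$ neurons acts as follows on three inputs in $[-1,1]$. If two inputs encode $z$ at time $t-d$, then the output encodes $z$ at time $t$, unless a fault of probability at most $p$ occurs. Faults at distinct pairs (gate, time) are determined by disjoint sets of noise variables.*

*Proof.* Use four amplifiers with threshold $\alpha/12$ and fault probability $p/4$. Pass each input through one of them, and drive the fourth by the average of the three results. Without a fault, this average multiplied by $z$ is at least
$$
\frac{2(\alpha-\eta)-(\alpha+\eta)}3\ge\frac\alpha{12}.
$$
Hence the output encodes $z$. The delay is $d=2r(\alpha/12)$. ∎

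The third input is arbitrary and need not encode a bit. Inputs can be negated by changing signs of weights, and constants are supplied by biases. Reading $+1$ as true, we obtain
$$
\mathrm{AND}(x,y)=\mathrm{MAJ}(x,y,-1),\qquad \mathrm{OR}(x,y)=\mathrm{MAJ}(x,y,+1),
$$
the *buffer* $\mathrm{MAJ}(x,x,x)$, and the product $xy=\mathrm{OR}(\mathrm{AND}(x,y),\mathrm{AND}(-x,-y))$. A fault-free AND with one false input is false whatever its other input is, and dually for OR.

All gates have delay $d$. A circuit therefore performs $d$ interleaved runs, one on each residue class of times modulo $d$. We analyze one class and call its successive times *ticks*.

## 4 Memory Bounds for Noisy Recurrent Networks

We first prove a converse that applies at every gain (Lemma 6). We then construct a reliable delay line of linear size (Lemma 10). The two combine into Theorem 11.

### 4.1 Bounds at Every Gain

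**Lemma 6.** *Let $\kappa\triangleq(g/\sigma)^2(1+4g^2/\sigma^2)e^{4g^2/\sigma^2}$. Every network satisfies, for all $k\ge0$,*
$$
\sum_{j\ge k}\frac{m(j)}{1-m(j)}\le\kappa N\big(f^k(1)\big)^2. \tag{3}
$$

*Proof.* Put $\rho_{j,i}\triangleq\mathrm{Cov}(X_{t,i},Z_{t-j})/\nu$ and $V_i\triangleq\mathbb E[\mathrm{Var}(X_{t,i}\mid U_t)]>0$. Given everything that precedes $\xi_t$, the coordinates of $X_t$ are independent. The law of total variance and the Cauchy–Schwarz inequality give
$$
\mathrm{Var}(\langle w,X_t\rangle)\ge\langle w,\rho_j\rangle^2+\sum_iw_i^2V_i.
$$
Since $m(j)$ is the maximum over $w$ of $\langle w,\rho_j\rangle^2/\mathrm{Var}(\langle w,X_t\rangle)$, it follows that
$$
\frac{m(j)}{1-m(j)}\le\sum_i\frac{\rho_{j,i}^2}{V_i}. \tag{4}
$$
Let $H_i(u)\triangleq\mathbb E[X_{t,i}\mid U_{t-k}=u]$. The standardized inputs are orthonormal, so the Markov property and Bessel's inequality yield
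$$
\sum_{j\ge k}\rho_{j,i}^2\le\mathrm{Var}(H_i(U_{t-k})). \tag{5}
$$

To bound this variance, start two copies of the network from any two currents in $b+[-g,g]^N$, and give them the same subsequent inputs and noise. After $r$ steps, every coordinate satisfies $\mathbb E|U_i-U_i'|\le2gf^r(1)$. This is clear for $r=0$. If it holds for $r$, then monotonicity of $\phi$, inequality (2) and Jensen's inequality give
$$
\mathbb E|X_i-X_i'|=\mathbb E|F(U_i)-F(U_i')|\le2f^{r+1}(1),
$$
and Assumption 2 completes the induction. Write $K_i\triangleq\max_{|u-b_i|\le g}F'(u)$. The range of $H_i$ has length at most $2gK_if^k(1)$, so
$$
\mathrm{Var}(H_i(U_{t-k}))\le g^2K_i^2\big(f^k(1)\big)^2. \tag{6}
$$

Finally, take $u,u'\in[b_i-g,b_i+g]$ and let $\Delta=(u-u')/\sigma$. A Gaussian change of measure shows that
$$
F'(u)=\frac1\sigma\,\mathbb E\big[\phi(u'+\sigma\xi)\,(\xi-\Delta)e^{\Delta\xi-\Delta^2/2}\big].
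$$
The factor multiplying $\phi$ has mean zero and second moment $(1+\Delta^2)e^{\Delta^2}$. Hence $g^2F'(u)^2\le\kappa\,\mathrm{Var}(\phi(u'+\sigma\xi))$. Averaging over $u'=U_{t,i}$ gives $g^2K_i^2\le\kappa V_i$. Together with (4)–(6), this proves (3). ∎

Logarithmic lifetime needs no error correction. We will also use the next lemma to serve the shortest lags in our main construction.

**Lemma 7.** *For every $\gamma>0$ and $\varepsilon\in(0,1/2]$, there is $c_\varepsilon>0$ such that, for large $N$, some network with $O(\sqrt N\log N)$ neurons has $L_\varepsilon\ge c_\varepsilon\log N$.*

*Proof.* See Appendix C.1. ∎

### 4.2 A Delay Line of Linear Size

Let $\gamma>1$. We construct a line that delays a bit stream by up to $L$ ticks. Fix a power of two $q\ge2$ and define
$$
q_j\triangleq2^jq,\qquad n_j\triangleq(q_1\cdots q_j)^2,\qquad p_j\triangleq q^{-2^j}q_{j+2}^{-14},\qquad J\triangleq\lceil\log_2(4\log_2L)\rceil,
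$$
with $n_0=1$. Using $q_jq_{j+2}=q_{j+1}^2$, one checks that
$$
p_j=q_j^{14}p_{j-1}^2,\qquad \log(n_j/p_j)\le C2^j\log q,\qquad p_J\le L^{-4},\qquad \log n_J=O((\log\log L)^2). \tag{7}
$$
In particular, $n_J=L^{o(1)}$.

**The clock.** Positions in the stream are called *slots*. Relative to an origin $\tau_0$, the source presents slot $s$ at tick $\tau_0+s$. The clock has one output wire for each $j\le J$ and each residue $i$ modulo $n_j$. It is *correct* at tick $\tau$ if each such wire encodes the truth value of $\tau-\tau_0\equiv i\pmod{n_j}$. A noisy clock eventually slips, so the origin must be allowed to be random.

**Lemma 8.** *There is a clock with $L^{o(1)}$ neurons and no input such that each tick $\tau$ has an origin $\tau_0$, determined by the clock's noise, with two properties.*

- *On an event of probability $1-o(1)$, determined by the clock's noise, the clock is correct throughout $[\tau-3L,\tau+3L]$, whatever its state was at tick $\tau-L^3$.*
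- *The law of $\tau_0\bmod n_J$ is within $o(1)$ of uniform in total variation.*

*Proof.* See Appendix C.2. ∎

**The code.** A *level-$j$ block* is an interval of slots $[rn_j,(r+1)n_j)$ with $r\in\mathbb Z$. It consists of $q_j^2$ sub-blocks of level $j-1$. Inside a level-$J$ block, write the position of a slot as
$$
\sum_{j=1}^J(x_j+q_jy_j)\,n_{j-1},\qquad 0\le x_j,y_j<q_j.
$$
A *codeword* $\omega$ assigns signs to this block so that, whenever one digit varies and the others are fixed, the product of the signs is $+1$.

Slots with no zero digit are *data slots*, and the others are *check slots*. Every assignment to the data slots extends to a codeword: give a check slot the product over all data slots obtained by replacing its zero digits with nonzero ones. The fraction of check slots is at most
$$
\sum_{j\ge1}\frac2{q_j}=\frac2q. \tag{8}
$$

**Product modules.** Let $n=n_j$ with $j\ge1$, and let $S_0,\dots,S_{n-1}\subseteq\{0,\dots,n-1\}$. A *product module* outputs, in slot $rn+i$, the product of its input over the slots $rn+S_i$. It is built in three stages.

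1. A line of $2n-1$ buffers holds the slots $s-n+1,\dots,s+n-1$ around the slot $s$ being computed.
2. For each $i$, a balanced tree multiplies the buffers holding the slots $s-i+S_i$. The tree is padded to $n$ leaves with the constant $+1$.
3. The root of tree $i$ enters an AND with the clock wire that is true when $s\equiv i\pmod n$. A balanced OR tree combines the results.

The module has at most $4n^2$ gates and a latency of at most $4n$ ticks that depends only on $n$. At each tick, a buffer *works on* the slot it holds, and any other gate works on the output slot it is computing. Each gate works on each slot exactly once.

Suppose the clock is correct and no gate is faulty while working on the level-$j$ block of $s=rn+i$. Then the output in slot $s$ is correct as soon as the inputs in $rn+S_i$ are correct. All other input values are irrelevant, since the AND gates suppress the other trees.

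**Stations and segments.** A *level-$j$ station* applies three product modules of period $n_j$ to its input and takes their majority. For a slot $s$, the three products range over:

- the slot $s$ alone;
- the slots that differ from $s$ exactly in the digit $x_j$;
- the slots that differ from $s$ exactly in the digit $y_j$.

On a codeword, each product equals $\omega(s)$. The station also contains a *bypass*: a line of buffers that copies its input for the duration of its latency and serves only for readout. In total it has at most $16n_j^2$ gates. We give each of them fault probability $p_j/(32n_j^3)$.

A *level-0 segment* is one buffer with fault probability $p_0$. A *level-$j$ segment* consists of $q_j^5$ segments of level $j-1$ in series, followed by a level-$j$ station.

**Lemma 9.** *Fix the origin, and suppose that the clock is correct whenever it is used. For each level-$j$ segment and level-$j$ block $\mathcal B$, there is a* bad *event of probability at most $p_j$, determined by the faults of the segment's gates while they work on $\mathcal B$. Outside this event, if the input agrees with a codeword on $\mathcal B$, then so does the output.*

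*Moreover, a level-$J$ segment has latency at least $n_J^{5/2}$ and at most $Cn_J^{5/2}\log q$ neurons.*

*Proof.* For $j=0$, the bad event is the fault of the buffer. For $j\ge1$, call a sub-block of $\mathcal B$ *damaged* if it is bad for one of the $q_j^5$ sub-segments. Declare $\mathcal B$ bad if at least two sub-blocks are damaged, or if a gate of the station is faulty while working on $\mathcal B$.

Different sub-blocks are damaged independently, because the events involve disjoint sets of pairs (gate, tick). By (7), the bad event has probability at most
$$
\binom{q_j^2}{2}\big(q_j^5p_{j-1}\big)^2+16n_j^3\cdot\frac{p_j}{32n_j^3}\le p_j.
$$
Suppose $\mathcal B$ is not bad. By induction, all but at most one of its sub-blocks reach the station intact. For each slot, the three products use disjoint collections of sub-blocks. At least two products are therefore correct, and so is their majority by Lemma 5.

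A level-$J$ segment contains $n_J^{5/2}$ level-0 segments in series, which gives the latency bound. It contains $(n_J/n_j)^{5/2}$ stations of level $j$. By Lemma 5 and (7), its number of neurons is at most
$$
Cn_J^{5/2}\log q\,\Big(1+\sum_{j\ge1}2^jn_j^{-1/2}\Big).
$$
The sum is at most one, since $n_j^{1/2}\ge4^j$. ∎

**The line.** The *encoder* is a product module of period $n_J$ that keeps the source bits in the data slots and overwrites the check slots to form a codeword. It also has a bypass, and its gates have fault probability $L^{-4}$. After the encoder we place level-$J$ segments in series until their total latency first reaches $L$. The whole line has latency $(1+o(1))L$.

The level-0 buffers and the bypass buffers are called *taps*. There is exactly one tap at each delay $\ell=1,\dots,L$.

**Lemma 10.** *Let $\delta\in(0,1/2]$ and choose $q\in[5/\delta,10/\delta)$. For large $L$, the line and its clock have at most $CL\log(1/\delta)$ neurons. For each tick $\tau$ and each $\ell\le L$, there is an event of probability at least $1-\delta$, determined by their own noise, on which the following holds. If the source encodes a bit at every tick within $n_J$ of $\tau-\ell$, then tap $\ell$ at tick $\tau$ encodes the source bit of tick $\tau-\ell$.*

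*Proof.* By Lemma 9, the segments use at most $C\log q$ neurons per unit of latency. The encoder and the clock use $L^{o(1)}$ neurons.

Let $s=\tau-\ell-\tau_0$. By Lemma 8 and (8), the clock is correct and $s$ is a data slot, except with probability $2/q+o(1)$. Condition on the clock's noise, which is independent of all other faults. With probability $1-o(1)$, the encoder has no fault while working on the level-$J$ block of $s$. This settles the taps in its bypass and puts a codeword on the line.

On its way to any later tap, the stream first crosses at most $L$ complete segments of level $J$. Then, for $j=J,\dots,1$ in this order, it crosses at most $q_j^5$ complete segments of level $j-1$. Finally, it may cross part of one bypass. Apply Lemma 9 to the nested blocks containing $s$. The probability of a bad event on this route, or of a fault in the final bypass, is at most
$$
Lp_J+\sum_{j=1}^Jq_j^5p_{j-1}+\max_jp_j\le o(1)+\frac1q+\frac1q,
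$$
where we used $q_j^5p_{j-1}\le1/q_j$. The total is $4/q+o(1)\le\delta$. ∎

### 4.3 Main Result

To handle real inputs, we convert them to bits and send each bit down its own line. This gives the lower bound in the first part of our theorem.

**Theorem 11.** *Suppose that Assumptions 1 (Sigmoidal Activation) and 2 (Bounded Total Weight) hold. Fix $\varepsilon\in(0,1/2]$ and let $N$ be sufficiently large.*

- *If $\gamma>1$, then*
$$
c\,\varepsilon N\le L^*_\varepsilon(N)\le C\varepsilon N\qquad\text{and}\qquad \mathsf{MC}^*(N)=\Theta(N),
$$
*where $c$ and $C$ do not depend on $\varepsilon$.*
- *If $\gamma=1$, then $L^*_\varepsilon(N)$ and $\mathsf{MC}^*(N)$ are $O(\sqrt N)$.*
- *If $\gamma<1$, then $L^*_\varepsilon(N)$ and $\mathsf{MC}^*(N)$ are $\Theta(\log N)$.*

*In particular, extensive memory is possible if and only if $\gamma>1$.*

*Proof.* See Appendix C.3. ∎

For sign neurons, $\gamma=(g/\sigma)\sqrt{2/\pi}$. Their memory can thus be extensive exactly when $\sigma<g\sqrt{2/\pi}$. The theorem concerns the stationary regime, so it requires no special initialization and no external timing signal.

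## 5 Applications

### 5.1 Exact Recall of Binary Sequences

Theorem 11 controls each lag separately, for random inputs. With a nonlinear decoder, an entire window can be recovered without error, for every binary sequence.

**Proposition 12.** *Let $\gamma>1$. There are a network with at most $N$ neurons and a randomized decoder such that, for every initial state, every input sequence in $\{\pm1\}$ and every $t\ge N^3$, the decoder recovers all of the last $\lfloor cN\rfloor$ inputs from $X_t$ with probability $1-o(1)$.*

*Proof.* See Appendix D.1. ∎

This order is optimal. The state is obtained from $N$ Gaussian channels whose inputs have variance at most $g^2$, so it carries at most $\frac N2\log_2(1+g^2/\sigma^2)$ bits about the past. Fano's inequality, applied to uniform inputs, bounds the window length by $O(N)$.

### 5.2 Separation from Layered Networks

Call a network *layered* if its neurons are divided into layers $0,1,2,\dots$, where layer 0 receives only the input and layer $\ell+1$ receives only layer $\ell$. Widths, weights and biases are otherwise arbitrary.

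**Proposition 13.** *For every $\varepsilon\in(0,1/2]$, every layered network with $N\ge2$ neurons has $L_\varepsilon\le CN/\log N$.*

*Proof.* See Appendix D.2. ∎

The order obtained by Toyoizumi (2012) is therefore the limit of that architecture. In a layered network, each neuron depends on a single past input. The improvement in Theorem 11 comes from letting different inputs share their redundancy.

## 6 Conclusion

We have shown that noisy saturating neurons support extensive memory exactly when their gain exceeds one, and that the optimal lifetime is then $\Theta(\varepsilon N)$. The construction is asymptotic, and its constants are large. We have not determined the best constant or the exact order at $\gamma=1$. Whether training can find networks with extensive memory is also open.

## Appendix A. Proof of Lemma 1

Let $\phi_0$ be the sign function, and let $\phi_r(u)\triangleq\max\{-1,\min\{1,u/r\}\}$ for $r>0$. Concavity and boundedness give $\phi=\int\phi_r\,\mu(dr)$ for a measure $\mu$ on $[0,\infty)$ with mass in $(0,1]$. Explicitly, $\mu$ has mass $\phi(0+)$ at zero and equals $-r\phi''(dr)$ on $(0,\infty)$.

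Let $\psi$ be the $N(0,\sigma^2)$ density and $F_r\triangleq\phi_r*\psi$. These functions are odd and smooth, with $|F_r|<1$ and $F_r'>0$. Their derivatives are bounded uniformly in $r$. We have $F_0'=2\psi$ and, for $r>0$,
$$
F_r''(u)=\frac{\psi(u+r)-\psi(u-r)}r,\qquad F_r'''(0)=\frac{2\psi'(r)}r.
$$
Thus $F_r''<0$ on $(0,\infty)$ and $F_r'''(0)<0$ for all $r\ge0$. Integrating against $\mu$ gives the same properties for $F$.

Since $F'$ is even and decreasing on $[0,\infty)$, its integral over an interval of given length is largest when the interval is centered. This is (2).

If $\gamma>1$, strict concavity and $f(1)<1$ give a unique fixed point $\alpha\in(0,1)$, with $f'(\alpha)<f(\alpha)/\alpha=1$. The sequences $f^r(\alpha/2)$ and $f^r(1)$ converge monotonically to $\alpha$, and they enclose $f^r(a)$ for every $a\in[\alpha/2,1]$. ∎

## Appendix B. Proofs for Section 3

### B.1 Proof of Lemma 3

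Given the past, the activities in the bundle are i.i.d. in $[-1,1]$ with mean $f(a)$. This gives the first claim. For the second, write
$$
\phi(ga+\sigma x)=-1+\int_{-1}^1\mathbb I[\phi(ga+\sigma x)>y]\,dy.
$$
As a function of $x$, each indicator is constant or is the indicator of a half-line. Hence, for every $a$, the error $|e|$ is at most twice the Kolmogorov distance between the empirical law of the bundle's noise variables and $N(0,1)$. The Dvoretzky–Kiefer–Wolfowitz inequality (Massart, 1990) states that this distance exceeds $x$ with probability at most $2e^{-2nx^2}$. Take $x=\zeta/2$. ∎

### B.2 Proof of Lemma 4

On $[0,\alpha/2]$, concavity gives $f(a)\ge\gamma'a$ with $\gamma'\triangleq2f(\alpha/2)/\alpha>1$. The interval $[\alpha/2,1]$ is mapped into itself. By Lemma 1, there is therefore $r\le C\log(1/\theta)$ such that
$$
f^r([\theta,1])\subseteq[\alpha-\eta/2,\alpha+\eta/2].
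$$
Since $f$ is odd and increasing, also $|f^r|\le\alpha+\eta/2$ on $[-1,1]$.

The map $f$ is $\gamma$-Lipschitz. Errors of size at most $\zeta\triangleq\eta/(2r\gamma^r)$ at each step thus change the final value by at most $\eta/2$. Take bundles of size $\lceil2\zeta^{-2}\log(2r/p)\rceil$, and let the fault event be the union of the $r$ events from Lemma 3. The size bound follows from $\zeta\ge c\theta^C$. ∎

## Appendix C. Proofs for Section 4

### C.1 Proof of Lemma 7

Fix $0<\theta\le\min\{\gamma,1/2\}$ and use a sequence of bundles of size $n=\lceil\sqrt N\rceil$. Drive the first by $\theta/\gamma$ times the input, and each later one by $\theta/\gamma$ times its predecessor.

The map $h(a)\triangleq f(\theta a/\gamma)$ is $\theta$-Lipschitz and satisfies $|h(a)-\theta a|\le C\theta^3|a|^3$. For $|z|\le1$, telescoping gives
$$
|h^r(z)-\theta^rz|\le C\sum_{i=0}^{r-1}\theta^{r-1-i}\theta^{3+3i}\le C\theta^{r+2}.
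$$
Let $A_r$ be the value of the $r$-th bundle at time $t$, and let $Z=Z_{t-r+1}$. Lemma 3 and induction give $\|A_r-h^r(Z)\|_{L^2}\le2/\sqrt n$. Hence
$$
\|\theta^{-r}A_r-Z\|_{L^2}\le C\theta^2+2N^{-1/8}\qquad\text{for } r\le\frac{\log N}{8\log(1/\theta)}.
$$
Choose $\theta$ so that $C\theta^2\le\nu\sqrt\varepsilon/2$. ∎

### C.2 Proof of Lemma 8

All gates and amplifiers in the clock have fault probability $L^{-4}$. Put $h\triangleq\lceil2\log_2L\rceil$ and $\theta\triangleq h^{-2}$.

*Reset signal.* Take $h$ single neurons with zero current, called coins. Pass each through an amplifier with threshold $\theta$, and combine the results by a balanced AND tree into a wire $R$. Call a tick *quiet* if at least one of the coin values feeding $R$ at that tick is at most $-\theta$. Call it a *reset* if all of them are at least $\theta$. Without faults, $R$ is false at quiet ticks and true at resets. The types of different ticks are independent.

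Concavity gives $|\phi(u)|\ge\phi(1)\min\{|u|,1\}$, so $\varrho\triangleq\Pr(|\phi(\sigma\xi)|<\theta)\le C\theta$. A tick is non-quiet with probability $\pi\triangleq((1+\varrho)/2)^h$, and it is a reset with probability $((1-\varrho)/2)^h$. Since $h\varrho\to0$, both probabilities equal $(1+o(1))2^{-h}=\Theta(L^{-2})$.

*Ring.* Take gates $G_0,\dots,G_{n_J-1}$, updated at each tick by
$$
G_0\leftarrow\mathrm{OR}(G_{n_J-1},R),\qquad G_i\leftarrow\mathrm{AND}(G_{i-1},-R)\quad(i\ge1).
$$
Without faults, a reset makes $G_0$ true and all other $G_i$ false, whatever their previous values were. Each subsequent quiet tick advances the true value by one position. The clock wire for a residue modulo $n_j$ is a balanced OR of the ring positions in one residue class, shifted to compensate for the depth of the tree. The whole construction has $L^{o(1)}$ neurons.

*Analysis.* Regard the noise as defined at all integer times. Let $\tau_0-1$ be the last non-quiet tick not later than $\tau+3L$. Its distance from $\tau+3L$ is geometric with parameter $\pi$. With probability $1-o(1)$, this distance lies between $7L$ and $L^3/2$, and the tick is a reset. The probability of any fault in the clock during $[\tau-L^3,\tau+3L]$ is at most $L^{-1+o(1)}$. This proves the first property.

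The geometric probabilities are nonincreasing and at most $\pi$. Each residue of $\tau_0$ modulo $n_J$ therefore has probability at most $1/n_J+\pi$. The distance from uniform is at most $\pi n_J=o(1)$. ∎

### C.3 Proof of Theorem 11

**Upper bounds.** Every $j<L_\varepsilon$ satisfies $m(j)/(1-m(j))\ge1/(2\varepsilon)$. Lemma 6 therefore gives, for all $k\ge0$,
$$
L_\varepsilon\le k+2\varepsilon\kappa Na_k^2,\qquad \mathsf{MC}\le k+\kappa Na_k^2,\qquad\text{where } a_k\triangleq f^k(1).
$$

- For $\gamma>1$, take $k=0$.
- For $\gamma=1$, Lemma 1 gives $f(a)\le a-ca^3$ on $[0,1]$. Hence $a_{k+1}^{-2}\ge a_k^{-2}+2c$ and $a_k^2\le C/k$. Take $k=\lceil\sqrt N\rceil$.
- For $\gamma<1$, we have $a_k\le\gamma^k$. Take $k=\lceil\log N/(2\log(1/\gamma))\rceil$.

**Lower bounds.** Since $\mathsf{MC}\ge L_{1/2}/2$, it suffices to consider the lifetime. Lemma 7 covers $\gamma<1$. Let $\gamma>1$, let $\delta\in(0,1/2]$ be chosen below, and put $B\triangleq\lceil\frac12\log_2(1/\delta)\rceil$. We use the parameters of Lemma 10.

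*Step 1: conversion to bits.* Divide $[-1,1]$ into $2^B$ equal cells. Their midpoints are the numbers $\sum_{i=1}^B2^{-i}z^{(i)}$ with $z^{(i)}\in\{\pm1\}$. Put $\theta=n_J^{-2}$. By averaging, each interior endpoint can be moved by at most $2^{-B-1}$ to a point $y$ with
$$
\Pr(|Z_t-y|<2\theta)\le2^{B+2}\theta.
$$
Let $z_t^{(1)},\dots,z_t^{(B)}$ label the modified cell containing $Z_t$. Then
$$
\Big|Z_t-\sum_{i=1}^B2^{-i}z_t^{(i)}\Big|\le2^{1-B}\le2\sqrt\delta. \tag{9}
$$

For each endpoint $y$, drive an amplifier with threshold $\theta$ by $(Z_t-y)/2$. A fixed Boolean circuit, padded so that all paths have equal length, turns the comparisons into the bits $z_t^{(i)}$. Give all these components fault probability $n_J^{-2}$.

This converter has $L^{o(1)}$ neurons and a delay of $d'=O(\log n_J)=o(\log L)$ time steps. It fails on a given input with probability $O(n_J^{-2})$. It is therefore correct on any given $2n_J+1$ inputs with probability $1-o(1)$.

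Feed each bit into its own line. By Lemma 10, at any time $t$, tap $\ell$ of line $i$ encodes $z^{(i)}_{t-d'-d\ell}$ with probability at least $1-2\delta$.

*Step 2: accurate readout.* Let $D_0$ be the least integer with $\lambda^{2D_0}\le\delta$. To every tap of line $i$, attach one chain of each depth $D\in\{D_0,\dots,D_0+d-1\}$. Its $r$-th bundle has size
$$
w_r\triangleq\Big\lceil\frac{\lambda^{D-r}}{2^i\delta}+\frac{2\log(2D/\delta)}{(1-\lambda)^2\eta^2}\Big\rceil.
$$
Follow one pass through this chain. Let $z$ be the intended bit, $A_0$ the value of the tap, and $A_1,\dots,A_D$ the later values. Let $E_r$ be the event that $A_0$ encodes $z$ and that the first $r$ bundle errors have magnitude at most $(1-\lambda)\eta$. Lemma 3 gives $\Pr(E_D)\ge1-3\delta$.

Whenever $a$ encodes $z$, we have $|f(a)-\alpha z|\le\lambda|a-\alpha z|$. Thus $A_r$ encodes $z$ on $E_r$. By the first part of Lemma 3, the quantities $\Gamma_r\triangleq\mathbb E[(A_r-\alpha z)^2\,\mathbb I_{E_r}]$ satisfy
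$$
\Gamma_r\le\lambda^2\Gamma_{r-1}+\frac1{w_r},\qquad \Gamma_0\le1.
$$
Hence $\Gamma_D\le\delta+2^i\delta/(1-\lambda)$. Outside $E_D$, the squared error is at most 4. Therefore
$$
\|A_D/\alpha-z\|_{L^2}\le C\sqrt{2^i\delta}. \tag{10}
$$

For the lag $k=d'+d\ell+D$, let $A^{(i)}$ be the final value of the corresponding chain on line $i$. The readout $\sum_i2^{-i}A^{(i)}/\alpha$ is a fixed linear function of $X_t$. By (9) and (10), its $L^2$ distance from $Z_{t-k}$ is at most
$$
2\sqrt\delta+C\sqrt\delta\sum_{i\ge1}2^{-i/2}\le C\sqrt\delta.
$$
Taking $\delta=c\varepsilon$ with $c$ small enough gives $m(k)\ge1-\varepsilon$.

*Step 3: counting.* These lags include every integer from $d'+d+D_0$ to $dL$. The number of neurons used is at most
$$
CL\sum_{i=1}^B\Big(\frac1{2^i\delta}+\log^2\frac1\delta\Big)+L^{o(1)}\le\frac{CL}\delta.
$$
We can thus take $L\ge c\,\varepsilon N$ while using at most $N/2$ neurons. The remaining lags are smaller than $d'+d+D_0=o(\log N)$. Lemma 7 serves them with a separate network of $o(N)$ neurons. ∎

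## Appendix D. Proofs for Section 5

### D.1 Proof of Proposition 12

Pass the input through an amplifier with threshold $\alpha/12$ and fault probability $L^{-4}$. Feed the result into two lines with $q=4$ and a common clock. The first line uses the encoder of Section 4.2.

By (8), there is an injection from the check slots of a level-$J$ block into its data slots. The second encoder uses this injection to store the source bits that the first one overwrites. It fills the unused data slots with $+1$ and completes the codeword. Each of its outputs is a product of source bits from the same block, so it is also a product module. The network has $O(L)$ neurons, and we take $L=\lfloor cN\rfloor$.

Consider the blocks that contain the last $L$ inputs, in each of the $d$ interleaved runs. There are $O(L)$ such blocks and $O(L)$ segments of level $J$. Lemmas 8 and 9, the bound $p_J\le L^{-4}$ and a union bound show that, with probability $1-o(1)$, the clocks are correct and all these blocks are encoded correctly and leave both lines intact. This holds for every input sequence. For small $c$, the condition $t\ge N^3$ provides the running time required by Lemma 8.

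Given $X_t$, the decoder simulates the network for $2L$ further ticks, with input $+1$ and fresh noise. The real past and the simulated future together have the law of a genuine run on some binary sequence, so the preceding estimate applies. The decoder reads the slot numbering from the ring, and it obtains every source bit from the output of one of the two lines. ∎

### D.2 Proof of Proposition 13

Assume $L\triangleq L_\varepsilon\ge1$, and put $k=L-1$ and $Z=Z_{t-k}$. Let $N_\ell$ be the width of layer $\ell$, and let $Y_\ell$ be its activity at time $t-k+\ell$. Then $Z\to Y_0\to\cdots\to Y_k$ is a Markov chain.

At time $t$, the layers other than $k$ depend only on other inputs and other noise variables. They are independent of $(Z,Y_k)$, so
$$
\frac{\nu^2}2\le\nu^2m(k)\le\mathrm{Cov}\big(Z,\mathbb E[Z\mid Y_k]\big)\le2\,\mathrm T(Z;Y_k).
$$
The currents of layer $\ell$ lie in a box of diameter $2g\sqrt{N_\ell}$. Lemma 2 and the data processing inequality yield
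$$
\mathrm T(Z;Y_k)\le\prod_{\ell=0}^{k}\Big(1-2\bar\Phi\big(g\sqrt{N_\ell}/\sigma\big)\Big).
$$
At least $L/2$ of these layers have $N_\ell\le2N/L$. Hence
$$
L\,\bar\Phi\big(g\sqrt{2N/L}/\sigma\big)\le\log(4/\nu^2).
$$
Since $\bar\Phi(x)\ge ce^{-x^2}$ for $x\ge0$, we obtain $\log L\le C+CN/L$. This implies $L\le CN/\log N$. ∎
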